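\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
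\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{\textbf{Non-Existence of Finite-Dimensional Optimal Controllers for
Jump-Diffusion Systems with Counting-Process Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a scalar jump-diffusion with linear dynamics and
quadratic control cost, observed through finitely many counting processes.
The intensities are analytic, bounded above and below, and determine the
state. We prove that no finite-dimensional controller satisfies the
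stochastic maximum principle. This excludes every H\"older feedback of
finitely many conditional moments and every Lipschitz recursion on a
finite-dimensional state, for each horizon, each initial state and each
non-affine terminal cost. The proof expands a stationary control at the
terminal time and uses the complex poles of the conditional mean after a
burst of counts to show that the conditional moments remain functionally
independent under feedback. In the LQ example of Xiong and Yang, certainty
equivalence is therefore strictly suboptimal for every positive observation
sensitivity, and the linear adjoint ansatz never holds.
\end{abstract}

\noindent\textbf{Keywords:} Partially observed control; counting-process
observations; stochastic maximum principle; finite-dimensional controllers;
separation principle; nonlinear filtering.

\section{Introduction}\label{sec:intro}

A controller that sees a system only through the times and types of random
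events must decide how much of this record to retain. The conditional law
of the state is enough, but it is infinite-dimensional. An implementation
keeps a few conditional moments, or the state of a finite recursion. We ask
whether such a reduction can ever be exact when the events are of finitely
many types, as in the transaction-price model of \citet{zeng2003}.

For linear dynamics and quadratic costs, exact reductions are common. With
linear diffusion observations, the optimal control is affine in the
conditional mean \citep{wonham1968}. This persists under non-Gaussian
martingale noise, although the filter is then nonlinear
\citep{georgiou2013}. For point-process observations with a continuum of
Gaussian marks, \citet{snyder1977} found an optimal controller made of a
finite-dimensional estimator and the certainty-equivalent (CE) feedback;
see also \citet{susemihl2014}. Nonlinear models with finite-dimensional
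optimal controllers are given by \citet{charalambous1998}.

Two kinds of negative results are relevant. The first concerns the dual
effect of \citet{barshalom1974}, whose presence does not by itself rule out
certainty equivalence \citep{derpich2023,wang2026}. For bilinear
observations, \citet{sattar2025} showed that the CE policy can be
suboptimal, and \citet{maynard2026} found a parameter regime in which its
loss grows linearly with the horizon. The posterior in these two papers is
Gaussian, so the first two conditional moments still suffice. The second
kind is the non-existence of finite-dimensional filters
\citep{hazewinkel1983,chaleyat1984,ocone1989}. These theorems concern
uncontrolled signals with Brownian observations. They do not say how many
moments an optimal control uses, and they need not survive when the drift
depends on the observations \citep{brigo2009}.

The work closest to ours is \citet{xiong2026a}, who established a maximum
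principle for state-dependent counting observations, later extended to
mean-field systems with vanishing intensities \citep{xiong2026b}. For an LQ
example with finitely many price levels, they derived a compatibility
condition for a linear adjoint ansatz, without deciding whether it can
hold. They then approximated the stationarity relation by a feedback of the
conditional mean and standard deviation. With informative observations,
their simulations could not distinguish the cost of this feedback from that
of the CE policy.

We show that in this model neither the mean, nor the mean and variance, nor
any longer finite list of moments yields a stationary control. The
contributions are the following.
\begin{enumerate}
\item We expand stationary controls to all orders at the terminal time. The
coefficients are rational functions of the filter, and their double poles
show that infinitely many conditional moments occur.
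\item We prove that conditional moments are functionally independent as
functions of the observation times, although the state is under feedback.
\item We deduce that no finite-dimensional control is stationary
(Theorem~\ref{th:main}). There is no exceptional set of parameters, and the
initial state is fixed.
\end{enumerate}
The commutators used in the second item come from the estimation-algebra
method of the filtering papers cited above. That item is a counterpart of
the non-degeneracy of finite-dimensional projections studied by
\citet{ocone1988}, and products of gradients are generated in a similar way
in the saturation argument of \citet{duca2021}. The additional difficulty
here is that feedback makes the unnormalized filtering equation nonlinear.
We separate the feedback terms from the linear ones by continuing the
number of counts in a burst to complex values.

Section~\ref{sec:formulation} sets up the problem, and
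Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:app}
applies it to the LQ example, and Section~\ref{sec:conclusion} discusses its
scope. Appendix~\ref{App:1} contains the proofs of the auxiliary lemmas.

\section{Problem formulation and preliminaries}\label{sec:formulation}

\subsection{Problem formulation}

The state satisfies
\begin{equation}\label{eq:state}
\drm X(t)=\big[\vartheta(\bar X-X(t))-\rho u(t)\big]\drm t+\sigma\,\drm W(t)
+\int_\RR z\,\tilde N(\drm z,\drm t),\qquad X(0)=x_0\in\RR,
\end{equation}
where $W$ is a Brownian motion and $\tilde N$ is an independent compensated
Poisson random measure with L\'evy measure $\nu$, possibly zero. The
controller observes counting processes $Y=(Y_1,\dots,Y_n)$ with intensities
$\lambda_k(X(t-))$. It chooses a real-valued control to minimize
\begin{equation}\label{eq:cost}
J(u)=\EE^\PP\Big[\Phi(X(T))+k_2\int_0^Tu(t)^2\,\drm t\Big].
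\end{equation}
The LQ case is $\Phi(x)=x^2-k_1x$.

Let $\cH$ be the algebra of functions on $\RR$ that extend to a bounded
holomorphic function on some strip $|\operatorname{Im}x|<c$. Let $\cS$ be
the Schwartz space, and let $\cD$ be the space of smooth real functions each
of whose derivatives has polynomial growth. We write
$\ip{V}{\varphi}=\int V\varphi\,\drm x$ and $\partial=\drm/\drm x$.

\begin{assumption}\label{Ass:1}
The constants $T,\vartheta,\rho,\sigma,k_2$ are positive, and
$\int z^2e^{c_0|z|}\nu(\drm z)<\infty$ for some $c_0>0$. The function $\Phi$
is smooth and not affine, and each of its derivatives of order at least two
is bounded.
\end{assumption}

\begin{assumption}\label{Ass:2}
Each $\lambda_k$ belongs to $\cH$ and is bounded below on $\RR$ by a positive
constant. The map $x\mapsto(\lambda_1(x),\dots,\lambda_n(x))$ is injective
on $\RR$.
\end{assumption}

Both assumptions are in force throughout. We set
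\[
\kappa=\frac{\rho}{2k_2},\qquad a=\sum_{k=1}^n\lambda_k,\qquad
\ell_k=\log\lambda_k .
\]
By Cauchy's estimates, $\cH$ is stable under differentiation and contains
each $\ell_k$. The generator of the uncontrolled state is
\[
L\varphi(x)=\tfrac{\sigma^2}{2}\varphi''(x)+\vartheta(\bar X-x)\varphi'(x)
+\int\big[\varphi(x+z)-\varphi(x)-z\varphi'(x)\big]\nu(\drm z).
\]
It preserves $\cD$. The operator $A=L^*-a$, where $L^*$ is the formal
adjoint, is continuous on $\cS$.

\subsection{Reference-measure formulation}

Under the reference measure $\QQ$, the $Y_k$ are unit-rate Poisson
processes, independent of each other and of $(W,\tilde N)$. The class
$\cU_{ad}$ consists of the $\mathbb F^Y$-predictable processes with
$\EE^\QQ\int_0^T|u|^p\,\drm t<\infty$ for some $p>4$. For $u\in\cU_{ad}$, we
have $\drm\PP=M(T)\,\drm\QQ$, where
\[
M(t)=\exp\Big(\sum_{k=1}^n\int_0^t\ell_k(X(s-))\,\drm Y_k(s)
+\int_0^t\big[n-a(X(s))\big]\drm s\Big).
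\]
If $|Y(T)|$ is the total count, then $M(T)^{\pm1}\le C^{1+|Y(T)|}$. Hence
replacing $\QQ$ by $\PP$ in the definition of $\cU_{ad}$ gives the same
class. We write $\Pi(t)$ for the $\PP$-conditional law of $X(t)$ given
$\cF^Y_t$.

We call $u\in\cU_{ad}$ \emph{stationary} if
$\frac{\drm}{\drm\epsilon}J(u+\epsilon v)|_{\epsilon=0}=0$ for all bounded
$\mathbb F^Y$-predictable $v$. The duality computation in
\citet[Section~3]{xiong2026a} identifies this derivative with
$\EE^\QQ\int_0^T\partial_uH\,v\,\drm t$, where $H$ is their Hamiltonian.
Stationarity is thus the condition
$\EE^\QQ[\partial_uH\mid\cF^Y_t]=0$ of their maximum principle.

\begin{definition}\label{def:fd}
A control $u\in\cU_{ad}$ is \emph{finite-dimensional} if it has one of the
following forms $\drm t\otimes\drm\QQ$-a.e. The maps $\psi$ and $g_k$ are
Borel and bounded on bounded sets.
\begin{itemize}
\item[(F1)] \emph{Moment feedback.} On some interval $[T_0,T]$ with $T_0<T$,
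\[
u(t)=\psi\big(t,\ip{\Pi(t-)}{f_1},\dots,\ip{\Pi(t-)}{f_d}\big),
\]
where $f_1,\dots,f_d\in\cD$, and $\psi(t,\cdot)$ is locally H\"older
continuous, uniformly in $t$.
\item[(F2)] \emph{Recursive controller.} We have $u(t)=\psi(t,Z(t-))$, where
$Z$ is an $\RR^d$-valued solution on $[0,T]$ of
\[
\drm Z(t)=g_0(t,Z(t))\,\drm t+\sum_{k=1}^ng_k(t,Z(t-))\,\drm Y_k(t)
\]
with deterministic $Z(0)$, and $\psi(t,\cdot)$ and
$g_0(t,\cdot),\dots,g_n(t,\cdot)$ are locally Lipschitz, uniformly in $t$.
\end{itemize}
\end{definition}

\begin{remark}
In (F1) the exact filter is supplied to the controller, and the moments need
not satisfy closed equations. Class (F2) covers controllers built on
finite-dimensional approximate filters, such as finite-state Markov chain
approximations.
\end{remark}

We shall work along individual observation paths. A \emph{word}
$w=w_1\cdots w_r$ is a possibly empty sequence of channel indices. We put
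$|w|=r$, $\lambda_w=\prod_i\lambda_{w_i}$ and $\ell_w=\log\lambda_w$. A
\emph{record} $\omega$ is a word together with times $t_1<\dots<t_r$, and
$\omega\oplus(t,k)$ is $\omega$ followed by a count of type $k$ at time $t$.
Under $\QQ$, the record up to time $t$ has Lebesgue density $e^{-nt}$ for
each word. ``Almost every record'' refers to these Lebesgue measures, and
always includes the empty record.

A predictable control is given by Borel functions $u_\omega(t)$, where
$\omega$ is the record before $t$. We have $X=X^0+h$, where $X^0$ is the
uncontrolled state, $h'=-\vartheta h-\rho u$ and $h(0)=0$. Freezing the
record makes $h$ deterministic. For $t\ge t_r$, define
\begin{equation}\label{eq:V}
\ip{V_\omega(t)}{\varphi}=\EE^\QQ\Big[\varphi(X(t))
\prod_{i=1}^r\lambda_{w_i}(X(t_i))\,e^{-\int_0^ta(X(s))\drm s}\Big]
\end{equation}
with the record frozen at $\omega$. By the Kallianpur--Striebel formula, the
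filter on this record is $\Pi_\omega(t)=V_\omega(t)/\ip{V_\omega(t)}{1}$. We
also define the cost-to-go
\begin{equation}\label{eq:p}
p_\omega(t,x)=\EE^\QQ\Big[M^{t,x}\Big(\Phi(X^{t,x}(T))
+k_2\int_t^Tu(s)^2\,\drm s\Big)\Big].
\end{equation}
Here $X^{t,x}$ starts from $x$ at time $t$, the control is evaluated on
$\omega$ followed by the counts of $Y$ after $t$, and $M^{t,x}$ is the
likelihood ratio over $(t,T]$.

\section{Non-existence of finite-dimensional stationary controls}
\label{sec:main}

\subsection{Expansion at the terminal time}

We begin with the forward and backward equations along a record. The next
two lemmas are proved in Appendix~\ref{App:1}.

\begin{lemma}\label{lem:V}
Let $u\in\cU_{ad}$. For almost every record and all
$t\in[t_r\vee\frac T2,T]$, the measure $V_\omega(t)$ has a strictly positive
density in $\cS$, and $\ip{V_\omega(t)}{e^{c_0|x|}}<\infty$. Each Schwartz
seminorm of this density, as well as $1/\ip{V_\omega(t)}1$, is bounded in
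terms of $r$ and a bound on $|h(t)|$. Moreover, in integrated form,
\begin{equation}\label{eq:zakai}
\partial_tV_\omega(t)=\big(A+\rho u_\omega(t)\partial\big)V_\omega(t),
\qquad V_{\omega\oplus(t,k)}(t)=\lambda_kV_\omega(t).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:p}
Let $u\in\cU_{ad}$. For almost every record and all $t\in[t_r,T]$, we have
$p_\omega(t,\cdot)\in\cD$ and
$p_\omega(t)=\Phi+\int_t^T\cB(p,u)_\omega(s)\,\drm s$, where
\[
\cB(p,u)_\omega(s)=\big(L-\rho u_\omega(s)\partial\big)p_\omega(s)
+\sum_{k=1}^n\lambda_k\big[p_{\omega\oplus(s,k)}(s)-p_\omega(s)\big]
+k_2u_\omega(s)^2 .
\]
The control is stationary if and only if, almost everywhere,
\begin{equation}\label{eq:stat}
u_\omega(t)=\kappa\ip{\Pi_\omega(t)}{\partial p_\omega(t)}.
\end{equation}
\end{lemma}

We first solve these equations formally in powers of $\tau=T-t$. Let $\cR_j$
be the algebra of functions of a probability density $\pi\in\cS$ generated
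by
\[
\ip\pi\varphi\quad(\varphi\in\cD)\qquad\text{and}\qquad
1/\ip\pi{\lambda_w}\quad(|w|\le j),
\]
and let $\cR=\bigcup_j\cR_j$. If $1,\varphi_1,\dots,\varphi_q$ are linearly
independent, the vectors $(\ip\pi{\varphi_i})_{i\le q}$ form a convex set
that lies in no hyperplane, and hence has interior points. We may therefore
treat the $\ip\pi{\varphi_i}$ as coordinates, and elements of $\cR$ as
rational functions of finitely many coordinates. For an unnormalized density
$V$, we write $R(V)=R(V/\ip V1)$.

Define derivations $G$ and $D$ of $\cR$, and update maps $\Theta_w$, by
\[
G\ip\pi\varphi=\ip\pi{L\varphi-a\varphi}+\ip\pi a\ip\pi\varphi,\qquad
D\ip\pi\varphi=\ip\pi{\varphi'},\qquad
\Theta_w\pi=\frac{\lambda_w\pi}{\ip\pi{\lambda_w}}.
\]
Both derivations preserve $\cR_j$, whereas composition with $\Theta_k$ maps
$\cR_j$ into $\cR_{j+1}$. By \eqref{eq:zakai},
\begin{equation}\label{eq:chain}
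\partial_tR(\Pi_\omega(t))=\big(GR-\rho u_\omega(t)DR\big)(\Pi_\omega(t)),
\qquad R\in\cR.
\end{equation}
Consider series $\hat p=\sum_{j\ge0}\tau^j\hat p_j(x,\pi)$ and
$\hat u=\sum_{j\ge0}\tau^j\hat u_j(\pi)$ satisfying
\begin{equation}\label{eq:formal}
\left\{
\begin{aligned}
\partial_\tau\hat p&=(L+G)\hat p-\rho\hat u\,(\partial+D)\hat p
+\sum_{k=1}^n\lambda_k(\hat p\circ\Theta_k-\hat p)+k_2\hat u^2,\\
\hat u&=\kappa\ip\pi{\partial\hat p},\qquad \hat p_0=\Phi .
\end{aligned}
\right.
\end{equation}
Here $L$, $\partial$ and $\lambda_k$ act on $x$, while $G$, $D$ and
$\Theta_k$ act on $\pi$. Matching powers of $\tau$ determines
$\hat p_j\in\cD\otimes\cR$ and $\hat u_j\in\cR$ recursively. The terminal
control after an instantaneous burst of counts $w$ is
\begin{equation}\label{eq:Uw}
U_w(\pi):=\hat u_0(\Theta_w\pi)
=\kappa\,\frac{\ip\pi{\lambda_w\Phi'}}{\ip\pi{\lambda_w}} .
\end{equation}

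The next lemma shows that the coefficients involve infinitely many moments.

\begin{lemma}\label{lem:coeff}
Let $E\subset\cD$ be a finite-dimensional space containing the constants.
Then some $\hat u_j$ is not a rational function of the coordinates
$\ip\pi\varphi$, $\varphi\in E$, alone.
\end{lemma}

\begin{proof}
We have $\hat u_0\in\cR_0$ and
$\hat p_1=L\Phi-\rho\hat u_0\Phi'+k_2\hat u_0^2\in\cD\otimes\cR_0$. By
induction on $j\ge1$, equation \eqref{eq:formal} gives
$\hat p_j\in\cD\otimes\cR_{j-1}$ and, modulo $\cD\otimes\cR_{j-1}$,
\[
(j+1)!\,\hat p_{j+1}\equiv j!\sum_k\lambda_k\,\hat p_j\circ\Theta_k
\equiv\sum_{|w|=j}\lambda_w\,\hat p_1\circ\Theta_w .
\]
Consequently,
\begin{equation}\label{eq:top}
(j+1)!\,\hat u_{j+1}\equiv\kappa\sum_{|w|=j}
\Big[k_2\ip\pi{\lambda_w'}U_w^2-\rho\ip\pi{(\lambda_w\Phi')'}U_w\Big]
\pmod{\cR_{j-1}}.
\end{equation}

Choose $k$ so that $\ell_k'$ has the largest norm in $L^2(e^{-x^2}\drm x)$.
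Then $\lambda_k$ is not constant, and its powers are linearly independent.
Fix $j\ge1$ with $\lambda_k^j\notin E$. Complete a system of coordinates for
$E$ by $z=\ip\pi{\lambda_k^j}$ and as many further coordinates as are
needed.

A denominator $\ip\pi{\lambda_w}$ with $|w|\le j$ is divisible by $z$
exactly when $\lambda_w$ is proportional to $\lambda_k^j$, that is, when
$\sum_i\ell_{w_i}'=j\ell_k'$. By the triangle inequality, this forces
$|w|=j$. Thus no element of $\cR_{j-1}$ has a pole along $z=0$. The words
with $\lambda_w$ proportional to $\lambda_k^j$ contribute to the first term
of \eqref{eq:top} a positive multiple of
\[
z^{-2}\,\ip\pi{(\lambda_k^j)'}\,\ip\pi{\lambda_k^j\Phi'}^2 .
\]
All other terms have at most a simple pole along $z=0$. Neither factor in
the numerator is divisible by $z$: the function $\Phi'$ is not constant, and
$\ell_k'$ is not constant because $\ell_k$ is bounded and not constant.
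Hence $\hat u_{j+1}$ has a double pole along $z=0$, and so depends on $z$.
\end{proof}

We next expand the filter in the observation times. Fix $u\in\cU_{ad}$, and
let $V_0=V_\emptyset(T)$ be the terminal density on the empty record. For a
word $w$ of length $r$, we define an $\cS$-valued formal power series
$\sV_w(\tau)$ in the variables $\tau_i=T-t_i$, $i\le r$, and $\tau$ by
\begin{equation}\label{eq:formalV}
\begin{aligned}
\sV_\emptyset(\tau)&=V_0-\int_0^\tau
\big(A+\rho\su_\emptyset(s)\partial\big)\sV_\emptyset(s)\,\drm s,\\
\sV_{wk}(\tau)&=\lambda_k\sV_w(\tau_{r+1})+\int_\tau^{\tau_{r+1}}
\big(A+\rho\su_{wk}(s)\partial\big)\sV_{wk}(s)\,\drm s,\\
\su_w(\tau)&=\sum_{j\ge0}\tau^j\hat u_j(\sV_w(\tau)).
\end{aligned}
\end{equation}
The constant term of $\sV_w$ is $\lambda_wV_0>0$, so every denominator is an
invertible series. Integration raises the total degree, so
\eqref{eq:formalV} determines all coefficients.

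We call $u$ \emph{terminally bounded} if, for every word, there is $\eps>0$
such that $u_\omega(t)$ is essentially bounded on
$T-\eps<t_1<\dots<t_r<t<T$. We write $e=O_*(\eps^j)$ if, for every word,
\[
\eps^{-r}\int_{T-\eps<t_1<\dots<t_r<T}\
\operatorname*{ess\,sup}_{t_r\le t\le T}|e_\omega(t)|\
\drm t_1\cdots\drm t_r=O(\eps^j)\qquad\text{as }\eps\downarrow0.
\]
For the empty word, there is no integral and $t_r$ means $T-\eps$. Let
$[\,\cdot\,]_j$ denote the part of a series of total degree less than $j$.
The following lemma, proved in Appendix~\ref{App:1}, justifies the formal
computation.

\begin{lemma}\label{lem:exp}
Let $u$ be stationary and terminally bounded. For all $j\ge0$ and $R\in\cR$,
\[
u_\omega(t)-[\su_w(\tau)]_j=O_*(\eps^j),\qquad
R(\Pi_\omega(t))-[R(\sV_w(\tau))]_j=O_*(\eps^j).
\]
\end{lemma}

\subsection{Independence of the conditional moments}

Lemma~\ref{lem:coeff} treats $\pi$ as arbitrary. The filters that occur,
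however, start from one initial state and evolve under one control, so their
moments might satisfy hidden relations. To exclude this, we use three
theorems on entire functions.
\begin{itemize}
\item \emph{Carlson} \citep[Chapter~9]{boas1954}. An entire function bounded
by $C(1+|\theta|)^Ce^{C|\operatorname{Re}\theta|}$ and vanishing at
$0,1,2,\dots$ is zero.
\item \emph{Krein} \citep[Chapter~6]{rosenblum1994}. Suppose that a nonzero
entire function $m$ is a quotient of bounded holomorphic functions in each
of the half-planes $\pm\operatorname{Re}\theta>0$. Then it has exponential
type $\max_\pm\limsup_{s\to\infty}s^{-1}\log|m(\pm s)|$.
\item \emph{Bernstein} \citep[Chapter~11]{boas1954}. An entire function of
exponential type zero that is bounded on $\RR$ is constant.
\end{itemize}
We also use the following elementary fact.
\begin{itemize}
\item[(M)] Suppose that countably many bounded continuous real functions
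separate the points of $\RR$. If $g\in L^1(\RR)$ is orthogonal to $1$ and to
all their finite products, then $g=0$.
\end{itemize}
Indeed, the functions map $\RR$ continuously and injectively into a compact
product of intervals. The image of $g\,\drm x$ vanishes by the
Stone--Weierstrass theorem, so $g$ has zero integral on every compact set.

\begin{lemma}\label{lem:pole}
Let $V$ be a strictly positive function with $\ip V{e^{c_0|x|}}<\infty$.
There is a word $b$ for which the meromorphic function
\[
m(\theta)=\frac{\ip V{e^{\theta\ell_b}\Phi'}}{\ip V{e^{\theta\ell_b}}},
\qquad\theta\in\CC,
\]
has at least two distinct poles.
\end{lemma}

\begin{proof}
The function $m$ is real and finite on $\RR$, so its poles come in pairs of
distinct conjugates. Suppose that it has no pole for a given $b$. We show
that it is then constant.

For real $\theta$, let $\mu(\theta)$ be the mean of $|x|$ under the density
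proportional to $e^{\theta\ell_b}V$. By Jensen's inequality,
\[
e^{c_0\mu(\theta)}\le\ip V{e^{c_0|x|}}\,
\frac{\sup_xe^{\theta\ell_b(x)}}{\ip V{e^{\theta\ell_b}}}
=e^{o(|\theta|)}\qquad\text{as }\theta\to\pm\infty,
\]
because $\ell_b$ is bounded and continuous and $V>0$. Since $\Phi'$ has
linear growth, $m(\theta)=o(|\theta|)$ on $\RR$. In each half-plane
$\pm\operatorname{Re}\theta>0$, the numerator and denominator of $m$ become
bounded after multiplication by $e^{\mp\theta\|\ell_b\|_\infty}$. By Krein's
theorem, $m$ has exponential type zero. So does $(m(\theta)-m(0))/\theta$,
which tends to zero along $\RR$. Bernstein's theorem gives $m\equiv m(0)$.

If this happened for every $b$, taking $\theta=1$ would show that
$(\Phi'-m(0))V$ is orthogonal to every $\lambda_b$; note that $m(0)$ does
not depend on $b$. By Assumption~\ref{Ass:2} and (M), $\Phi'$ would be
constant, contrary to Assumption~\ref{Ass:1}.
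\end{proof}

\begin{lemma}\label{lem:dense}
Let $\cA\subset\cH$ be a linear space that contains
$1,\ell_1',\dots,\ell_n'$ and is stable under $\phi\mapsto\phi'$ and
$\phi\mapsto\ell_k'\phi'$, $1\le k\le n$. Then no nonzero $g\in L^1(\RR)$ is
orthogonal to $\cA$.
\end{lemma}

\begin{proof}
Let $\cA^\perp$ be the annihilator of $\cA$ in $L^1$. Take $g\in\cA^\perp$
and $\phi\in\cA$. The function $s\mapsto\ip g{\phi(\cdot+s)}$ is holomorphic
on a strip, and its Taylor series at $0$ vanishes. Hence $\cA^\perp$ is
translation invariant.

Similarly, $s\mapsto\ip{\ell_k'g}{\phi(\cdot+s)}$ is constant, because
$\ell_k'\phi^{(j)}\in\cA$ for $j\ge1$. Since $\ip{\ell_k'g}1=0$, for every
$K>0$ we have
\[
\ip{\ell_k'g}\phi=\int\ell_k'(x)g(x)\,\frac1K\int_0^K
\big[\phi(x+s)-\phi(s)\big]\drm s\,\drm x .
\]
The inner average is at most $2\|\phi\|_\infty\min(1,|x|/K)$ in modulus.
Letting $K\to\infty$ gives $\ell_k'g\in\cA^\perp$.

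It follows that $\cA^\perp$ is stable under multiplication by the translates
$\ell_k'(\cdot+s)$. Thus $g$ is orthogonal to $1$ and to all their products.
The translates with rational $s$ separate points. Indeed, if they agree at
$x$ and $y$, then each $\ell_k(\cdot+x-y)-\ell_k$ is constant. The constant
is zero because $\ell_k$ is bounded, and injectivity gives $x=y$. Now (M)
yields $g=0$.
\end{proof}

Write $\sv_w=\sV_w(0)$ for the terminal series, in the variables
$\tau_1,\dots,\tau_r$. Ranks of matrices of series or of rational functions
are taken over the corresponding field of fractions.

\begin{proposition}\label{prop:rank}
Suppose that the Jacobian matrix of $R_0,\dots,R_d\in\cR$ with respect to
the coordinates has rank $d+1$. Then there is a word $w$ for which the
Jacobian matrix of $R_0(\sv_w),\dots,R_d(\sv_w)$ with respect to
$\tau_1,\dots,\tau_{|w|}$ has rank $d+1$.
\end{proposition}

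\begin{proof}
Choose linearly independent $\varphi_0=1,\varphi_1,\dots,\varphi_q\in\cD$
whose span contains all the test functions in $R_0,\dots,R_d$. We study the
multilinear identities satisfied by $\sv_w$ and its first derivatives.

A \emph{form} $F(v_0,\dots,v_q)$ is a finite complex linear combination of
products $\prod_i\ip{v_i}{\chi_i}$ with $\chi_i\in\cD$. It extends
multilinearly to $\cS$-valued series. For $I\subset\{0,\dots,q\}$, an
\emph{$I$-tuple} for the word $w$ is a tuple $v_i=\nabla_i\sv_w$,
$0\le i\le q$. Here each $\nabla_i$ is the identity or one of
$\partial/\partial\tau_1,\dots,\partial/\partial\tau_{|w|}$, and $\nabla_i$
is the identity for $i\in I$. Let $\cZ_I$ be the space of forms that vanish
on all $I$-tuples for all words.

An \emph{operator} is an element of the algebra generated by $A$, $\partial$
and multiplication by functions in $\cH$. For an operator $B$, let $B_jF$ be
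the form obtained by applying $B$ to the $j$th argument of $F$. Define the
linear spaces
\[
\fL=\Big\{B:\ \Big(\sum_jB_j\Big)\cZ_I\subset\cZ_I\text{ for all }I\Big\},
\qquad
\fN=\big\{B:\ B_j\cZ_I\subset\cZ_{I\cup\{j\}}\text{ whenever }j\notin I\big\}.
\]
Clearly $1\in\fN$. Operators acting on different arguments commute, so
\begin{equation}\label{eq:lie}
[\fL,\fL]\subset\fL,\qquad[\fL,\fN]\subset\fN .
\end{equation}

Given words $w$ and $b$, let $\sv^\delta$ be the series $\sv_{wb}$ with all
the variables belonging to $b$ set equal to $\delta$. This describes a burst
of counts at time $T-\delta$. In \eqref{eq:formalV}, the integrals between
the counts of the burst vanish. Expanding the two remaining integrals over
$[0,\delta]$ gives
\begin{equation}\label{eq:burst}
\lambda_b^{-1}\sv^\delta=\sv_w+\delta\,C_b\sv_w+O(\delta^2),
\end{equation}
where
\begin{equation}\label{eq:Cb}
C_b=\lambda_b^{-1}A\lambda_b-A+\rho\,U_b(\sv_w)(\partial+\ell_b')
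-\rho\,U_\emptyset(\sv_w)\partial .
\end{equation}

\emph{Step 1: complex bursts.}
Let $F\in\cZ_I$, fix $b$, and put
$F^\theta(v_0,\dots,v_q)=F(e^{\theta\ell_b}v_0,\dots,e^{\theta\ell_b}v_q)$.
For $\theta=0,1,2,\dots$, append $\theta$ copies of $b$ and set $\delta=0$.
This shows that $F^\theta\in\cZ_I$. Carlson's theorem, applied to each
coefficient of $F^\theta(v_0,\dots,v_q)$, gives $F^\theta\in\cZ_I$ for all
$\theta\in\CC$. Differentiation at $\theta=0$ yields $\ell_k\in\fL$. Since
$(B_jF^{-\theta})^\theta=(e^{-\theta\ell_b}Be^{\theta\ell_b})_jF$, the space
$\fN$ is stable under conjugation by $e^{\theta\ell_b}$.

\emph{Step 2: separating the feedback terms.}
Fix $w$. Let $\Lambda(B)$ be a finite sum of terms $\ip{Bv}\chi$, with fixed
$\cS$-valued series $v$ and fixed $\chi\in\cD$. Extend $\Lambda$ linearly to
operators with series coefficients. Suppose that $\Lambda(C_b)=0$ for all
words $b$. We claim that
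\begin{equation}\label{eq:claim}
\Lambda(\partial)=0,\qquad\text{and that }\Lambda(\ell_k')=0
\text{ implies }\Lambda([A,\ell_k])=0 .
\end{equation}
Take $b$ from Lemma~\ref{lem:pole} with $V=\lambda_wV_0$. Put
$\alpha=\Lambda(\partial)$ and $\beta=\Lambda(\ell_b')$. The hypothesis for
$\theta$ copies of $b$ reads
\begin{equation}\label{eq:sep}
\rho\kappa\,\frac{\ip{\sv_w}{e^{\theta\ell_b}\Phi'}}
{\ip{\sv_w}{e^{\theta\ell_b}}}\,(\alpha+\theta\beta)
=\rho\,U_\emptyset(\sv_w)\alpha
-\Lambda\big(e^{-\theta\ell_b}Ae^{\theta\ell_b}-A\big).
\end{equation}
After clearing the denominator, each coefficient on either side is entire in
$\theta$ and bounded by $C(1+|\theta|)^2e^{C|\operatorname{Re}\theta|}$. By
Carlson's theorem, \eqref{eq:sep} therefore holds as an identity of series
with coefficients meromorphic in $\theta$. The coefficients on its right
side are entire.

If $(\alpha,\beta)\ne0$, choose a monomial of least total degree at which
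this pair has a nonzero coefficient $(\alpha_0,\beta_0)$. The corresponding
coefficient on the left of \eqref{eq:sep} is
$\rho\kappa\,m(\theta)(\alpha_0+\theta\beta_0)$. A nonzero affine function
cannot cancel two distinct poles of $m$. This contradiction proves
$\alpha=0$.

If also $\Lambda(\ell_k')=0$, the hypothesis for $\theta$ copies of the
letter $k$ gives $\Lambda(e^{-\theta\ell_k}Ae^{\theta\ell_k}-A)=0$. Applying
Carlson's theorem and differentiating at zero completes the proof of
\eqref{eq:claim}.

\emph{Step 3: $\partial$ and $\ell_k'$ belong to $\fN$.}
Let $F\in\cZ_I$ and $j\notin I$, and fix an $(I\cup\{j\})$-tuple $(v_i)$ for
$w$. By Step~1, the form
$F(\lambda_b^{-1}\,\cdot\,,\dots,\lambda_b^{-1}\,\cdot\,)$ belongs to
$\cZ_I$. Apply it for the word $wb$. In argument $j$, take the sum of the
derivatives of $\sv_{wb}$ in the new variables; in each other argument, take
$\nabla_i\sv_{wb}$. Setting the new variables to zero and using
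\eqref{eq:burst}, we obtain
\[
F(v_0,\dots,v_{j-1},C_b\sv_w,v_{j+1},\dots,v_q)=0\qquad\text{for all }b.
\]
Step~2 gives $\partial\in\fN$. Then $\ell_k'=[\partial,\ell_k]\in\fN$ by
\eqref{eq:lie}.

\emph{Step 4: $\partial$ and $[A,\ell_k]$ belong to $\fL$.}
Let $F\in\cZ_I$, and let $(v_i)$ be an $I$-tuple for $w$. By Step~1,
\[
F(\lambda_b^{-1}\nabla_0\sv^\delta,\dots,\lambda_b^{-1}\nabla_q\sv^\delta)=0 .
\]
The coefficient of $\delta$ is
$\sum_jF(v_0,\dots,\nabla_j(C_b\sv_w),\dots,v_q)$. If $\nabla_j$ is a
derivative, then $j\notin I$ and
$\nabla_j(C_b\sv_w)=C_bv_j+(\nabla_jC_b)\sv_w$. By \eqref{eq:Cb},
$\nabla_jC_b$ is a combination of $\partial$ and $\ell_b'$ with series
coefficients. Its contribution vanishes by Step~3. Hence
\[
\sum_jF(v_0,\dots,C_bv_j,\dots,v_q)=0\qquad\text{for all }b.
\]
The first part of \eqref{eq:claim} gives $\partial\in\fL$. Therefore
$\ell_k'\in\fL$ by \eqref{eq:lie}, and the second part gives
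$[A,\ell_k]\in\fL$.

\emph{Step 5: multiplication operators in $\fN$.}
Let $\cA=\fN\cap\cH$. It contains $1$ and each $\ell_k'$. If $\phi\in\cA$,
then $\phi'=[\partial,\phi]\in\cA$. The operator $[[A,\ell_k],\phi]$ also
belongs to $\fN$, and so does its conjugate by $e^{\mathrm is\ell_k}$ for
$s\in\RR$. Writing $\Delta_z\phi(x)=\phi(x-z)-\phi(x)$, this conjugate is
\[
v\longmapsto\sigma^2\ell_k'\phi'\,v
+\int e^{\mathrm is\Delta_z\ell_k}\,\Delta_z\ell_k\,\Delta_z\phi\;
v(\cdot-z)\,\nu(\drm z).
\]
Average over $s\in[-K,K]$ and let $K\to\infty$. The averaged integrand tends
to zero pointwise, since it vanishes wherever $\Delta_z\ell_k=0$. It is
dominated by $Cz^2|v(\cdot-z)|$. For $v\in\cS$, the pairing of the averaged
integral term with any function in $\cD$ therefore tends to zero. Passing to
the limit in each coefficient of the identities that define $\fN$, and using
$\sigma>0$, we get $\ell_k'\phi'\in\cA$. Thus Lemma~\ref{lem:dense} applies
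to $\cA$.

\emph{Step 6: the rank.}
Let $F_0(v_0,\dots,v_q)=\det(\ip{v_i}{\varphi_j})_{0\le i,j\le q}$. If $F_0$
belonged to $\cZ_\emptyset$, applying elements of $\cA$ to its arguments one
at a time and taking the empty word would give
\[
F_0(\phi_0V_0,\dots,\phi_qV_0)=0\qquad\text{for all }\phi_0,\dots,\phi_q\in\cA.
\]
The vectors $(\ip{\phi V_0}{\varphi_j})_j$, $\phi\in\cA$, would then lie in
a hyperplane of $\CC^{q+1}$. Some nonzero function $V_0\sum_jc_j\varphi_j$
would be orthogonal to $\cA$, contrary to Lemma~\ref{lem:dense}.

Hence, for some $w$, the vector $(\ip{\sv_w}{\varphi_j})_{0\le j\le q}$ and
its partial derivatives have rank $q+1$. Subtracting multiples of this vector
from its derivatives shows that the series
$\mathsf y_j=\ip{\sv_w}{\varphi_j}/\ip{\sv_w}1$, $1\le j\le q$, have a
Jacobian of rank $q$. They are algebraically independent, as one sees by
differentiating a polynomial relation of least degree. A nonzero minor of
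the Jacobian of $R_0,\dots,R_d$ thus remains nonzero when evaluated at
$\mathsf y$. The chain rule finishes the proof.
\end{proof}

\subsection{The main theorem}

The controls in Definition~\ref{def:fd} need not be differentiable in the
observation times. We compare them with their expansions through a volume
estimate, proved in Appendix~\ref{App:1}. Let
$\Sigma_\eps=\{\xi\in\RR^N:\eps>\xi_1>\dots>\xi_N>0\}$.

\begin{lemma}\label{lem:vol}
Let $F:\Sigma_{\eps_0}\to\RR^{d+1}$ be measurable. Let $\mathsf F$ be a
formal power series such that
\[
\int_{\Sigma_\eps}\big|F-[\mathsf F]_j\big|\,\drm\xi=O(\eps^{N+j})
\qquad\text{for every }j.
\]
Select $d+1$ of the variables, and denote the others by $\xi'$. Suppose that
$F(\xi)\in\Gamma(\xi')$ almost everywhere. Suppose also that, for some
$C,\gamma>0$, the $\eta$-neighborhood of each set
$\Gamma(\xi')\subset\RR^{d+1}$ has volume at most $C\eta^\gamma$ for
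$0<\eta<1$. Then the Jacobian determinant of $\mathsf F$ in the selected
variables is zero.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{Ass:1} and~\ref{Ass:2} hold. Then no
finite-dimensional control is stationary. In particular, for every
finite-dimensional $u\in\cU_{ad}$, there is a bounded
$\mathbb F^Y$-predictable process $v$ such that $J(u+v)<J(u)$.
\end{theorem}

\begin{proof}
Suppose that $u$ is stationary and finite-dimensional.

\emph{Case (F1).}
We first check terminal boundedness. On the empty record, $|h|$ is bounded
on $[0,T]$ by some $h_0$. Consider a record with $r$ counts, all after
$T-\eps>T_0\vee\frac T2$, so that $|h(T-\eps)|\le h_0$. As long as
$|h|\le h_0+1$, Lemma~\ref{lem:V} bounds the conditional moments, and hence
$|u|$ and $|h'|$, by a constant $C_r$. For $\eps<1/C_r$, these bounds
persist up to $T$. Thus Lemma~\ref{lem:exp} applies.

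After composing $\psi$ with an affine map, we may assume that
$1,f_1,\dots,f_d$ are linearly independent; $d=0$ is allowed. Put
$y_i(\pi)=\ip\pi{f_i}$. By Lemma~\ref{lem:coeff}, there is a least $j$ for
which $\hat u_j$ is not a rational function of $y_1,\dots,y_d$. The Jacobian
of $(\hat u_j,y_1,\dots,y_d)$ then has rank $d+1$. Let $w$ be the word given
by Proposition~\ref{prop:rank}, and select $d+1$ of the variables
$\tau_1,\dots,\tau_r$ with a nonzero minor $\mathsf m$.

Consider the series
\[
\mathsf F=\big(\su_w(\tau),\,y_1(\sV_w(\tau)),\dots,y_d(\sV_w(\tau))\big).
\]
The terms $\tau^i\hat u_i(\sV_w(\tau))$ with $i<j$ are functions of $\tau$
and the last $d$ components. They contribute nothing to the Jacobian
determinant in the selected variables. This determinant is therefore
$\tau^j\mathsf m+O(\tau^{j+1})\ne0$.

By Lemma~\ref{lem:exp}, $\mathsf F$ is an expansion in the sense of
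Lemma~\ref{lem:vol} of
\[
F(\tau_1,\dots,\tau_r,\tau)
=\big(u_\omega(t),\ip{\Pi_\omega(t)}{f_1},\dots,\ip{\Pi_\omega(t)}{f_d}\big).
\]
Near the origin, $F$ takes values almost everywhere in the graph of
$\psi(T-\tau,\cdot)$ over a fixed ball. If $\gamma\le1$ is a H\"older
exponent on a slightly larger ball, the $\eta$-neighborhood of this graph
has volume $O(\eta^\gamma)$. This contradicts Lemma~\ref{lem:vol}.

\emph{Case (F2).}
On the empty record, $Z$ is bounded on $[0,T]$. A solution that starts in a
given ball and makes a given number of jumps stays in a bounded set over
sufficiently short time intervals. On these intervals, it is Lipschitz in
its starting point, uniformly in the jump times. In particular, $u$ is
terminally bounded.

Fix $k$ with $\lambda_k$ not constant, and write $k^j$ for the word made of
$j$ copies of $k$. Choose $1\le j_0<\dots<j_d$ such that
\[
\lambda_k^{j_i}\notin\operatorname{span}
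\big\{1,\ \lambda_k^{j_l},\ \lambda_k^{j_l}\Phi':\ l<i\big\},
\]
and put $R_i=U_{k^{j_i}}$. Complete coordinates for this span by
$z=\ip\pi{\lambda_k^{j_i}}$ and further coordinates. By \eqref{eq:Uw}, $R_i$
has a pole along $z=0$, while $R_0,\dots,R_{i-1}$ do not depend on $z$. The
Jacobian of $R_0,\dots,R_d$ thus has rank $d+1$. Take $w$ and a nonzero
minor from Proposition~\ref{prop:rank}.

For $t_1<\dots<t_r<s_1<\dots<s_{j_d}<t$, let
\[
F_i=u_{\omega\oplus(s_1,k)\oplus\dots\oplus(s_{j_i},k)}(t),
\qquad 0\le i\le d.
\]
By Lemma~\ref{lem:exp}, $F=(F_i)$ has the expansion
$\mathsf F=(\su_{wk^{j_i}}(\tau))_i$ in the distances of all these times
from $T$. At $s_1=\dots=s_{j_d}=t=T$, this series reduces to
$(R_i(\sv_w))_i$. Its selected minor is therefore nonzero.

For fixed $s_1,\dots,s_{j_d},t$, however, $F$ is a uniformly Lipschitz
function of $Z(s_1-)$, which lies in a fixed ball of $\RR^d$. The
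$\eta$-neighborhood of a Lipschitz image of this ball in $\RR^{d+1}$ has
volume $O(\eta)$. This again contradicts Lemma~\ref{lem:vol}.

In both cases, some directional derivative of $J$ at $u$ is nonzero. A small
multiple of that direction, with the appropriate sign, lowers the cost.
\end{proof}

\begin{remark}
If $\Phi$ is affine, the deterministic control
$\kappa\Phi'e^{-\vartheta(T-t)}$ is optimal. Under the remaining
assumptions, a finite-dimensional optimal control therefore exists if and
only if $\Phi$ is affine.

Injectivity cannot simply be dropped either. In the LQ case, suppose that
$x_0=\bar X=k_1/2$, that $\nu$ is symmetric, and that each $\lambda_k$ is
even about $x_0$. Under $u=0$, the filter is symmetric about $x_0$ and
$\partial p_\omega(t,x)=2e^{-2\vartheta(T-t)}(x-x_0)$. Hence $u=0$ satisfies
\eqref{eq:stat}.
\end{remark}

\section{A Linear-Quadratic Illustration}\label{sec:app}

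\subsection{Certainty Equivalence and the Linear Ansatz}

The example in \citet[Section~4]{xiong2026a} has $\Phi(x)=x^2-k_1x$,
compound-Poisson jumps of two sizes, and intensities
\begin{equation}\label{eq:softmax}
\lambda_k(x)=\bar a\Big[(1-\eps_\lambda)
\frac{e^{-\beta_p(y_k-x)^2}}{\sum_{j=1}^ne^{-\beta_p(y_j-x)^2}}
+\frac{\eps_\lambda}n\Big].
\end{equation}
Here $y_1<\dots<y_n$ are the price levels, $n\ge2$, $\bar a>0$ and
$0<\eps_\lambda<1$. With $\widehat X(t)=\ip{\Pi(t)}x$, the CE policy is
\[
u^{\rm CE}(t)=\kappa\big(P_{\rm FI}(t)\widehat X(t-)+Q_{\rm FI}(t)\big),
\]
where $P_{\rm FI}$ and $Q_{\rm FI}$ are the full-information Riccati
coefficients.

This policy is admissible. Indeed, along a record with $r$ counts,
\eqref{eq:V} shows that $\widehat X(t)-h(t)$ is a Lipschitz functional of
$h|_{[0,t]}$ bounded by $C^{r+1}$. The closed-loop equation for $h$ thus has
a unique solution, and $|u^{\rm CE}|\le C^{r+1}$ after enlarging $C$.

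\begin{corollary}\label{cor:LQ}
Consider the LQ problem with the intensities \eqref{eq:softmax}. For every
$\beta_p>0$ and all other parameters satisfying Assumption~\ref{Ass:1}, the
following statements hold.
\begin{enumerate}
\item The CE policy is not stationary, and
$J(u^{\rm CE})>\inf_{\cU_{ad}}J$.
\item There is no stationary control whose first adjoint process has the
form $\alpha(t)=M(t)(P(t)X(t)+Q(t))$ with deterministic
$P,Q\in C^1([0,T])$.
\item No admissible control that is a polynomial in the conditional mean and
standard deviation, with bounded time-dependent coefficients, is stationary.
The same holds after truncation, and after adding finitely many higher
conditional moments.
\end{enumerate}
\end{corollary}

\begin{proof}
The fraction in \eqref{eq:softmax} equals
$c_ke^{2\beta_py_kx}/\sum_jc_je^{2\beta_py_jx}$ with $c_j>0$. On the strip
$|\operatorname{Im}x|<\pi/(8\beta_p\max_j|y_j|)$, every term has argument at
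most $\pi/4$ in absolute value. The fraction is therefore holomorphic and
bounded by $\sqrt2$ there. Moreover, $\lambda_k\ge\bar a\eps_\lambda/n$ on
$\RR$, and $\lambda_n$ is strictly increasing. Thus Assumption~\ref{Ass:2}
holds.

The policies in items 1 and 3 are of type (F1), since the standard deviation
is a locally $\frac12$-H\"older function of the first two moments. Under the
ansatz in item 2, stationarity gives $u(t)=\kappa(P(t)\widehat X(t-)+Q(t))$
\citep[Section~4.2]{xiong2026a}, which is also of type (F1).
Theorem~\ref{th:main} applies in each case.
\end{proof}

\subsection{The First Observation-Dependent Coefficient}

In the LQ case, the first coefficient that depends on the intensities has a
simple meaning. Put $\bar x=\ip\pi x$ and
$c_k=\Cov_\pi(x,\lambda_k)/\ip\pi{\lambda_k}$, so that a count of type $k$
moves the conditional mean by $c_k$. The coefficient $\hat p_1$ is the sum of
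$\frac{\rho^2}{k_2}(x-\bar x)^2$ and a function of $x$ alone. By
\eqref{eq:formal}, the terms of $2\hat p_2$ that involve the intensities are
\[
\frac{\rho^2}{k_2}\Big[2\Cov_\pi(x,a)(x-\bar x)
+\sum_{k=1}^n\lambda_k(x)\big(c_k^2-2c_k(x-\bar x)\big)\Big].
\]
Hence $\hat u_0$ and $\hat u_1$ do not involve the intensities, and their
contribution to $\hat u_2$ is
\[
-\frac{\rho^3}{4k_2^2}\,D\mathcal I(\pi),\qquad
\mathcal I(\pi)=\sum_{k=1}^n\frac{\Cov_\pi(x,\lambda_k)^2}{\ip\pi{\lambda_k}} .
\]
Here $\mathcal I(\pi)$ is the expected rate at which the observations reduce
the conditional variance, and $D\mathcal I$ is its derivative under a shift
of $\pi$. Since the control enters the drift as $-\rho u$, this term moves
the state towards positions where the counts are more informative. By
\eqref{eq:top}, the later coefficients anticipate longer sequences of
counts, and these bring in new conditional moments.

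\section{Conclusion}\label{sec:conclusion}

For linear jump-diffusion dynamics observed through finitely many analytic
counting channels that determine the state, the maximum principle admits no
finite-dimensional solution unless the terminal cost is affine. Both
features of the solution of \citet{snyder1977} are thus lost: no finite list
of conditional moments determines the optimal action, and no finite
recursion generates it, within the regularity of Definition~\ref{def:fd}.

The theorem does not require an optimal control to exist. It gives no lower
bound on the loss of a given controller, and is consistent with the very
small cost differences reported by \citet{xiong2026a}. Our proof needs
analytic intensities, and does not cover all the continuously differentiable
intensities allowed by their maximum principle.

\appendix

\section{Proofs of the Auxiliary Lemmas in Section~\ref{sec:main}}
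\label{App:1}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Freeze a record along which $u$ is integrable, and fix $t$. Let
$\zeta(s)=\sigma\int_0^se^{-\vartheta(s-s')}\drm W(s')$ be the Gaussian part
of the state. For $s\le t$, write
\[
X(s)=\beta(s)\zeta(t)+\tilde X(s),\qquad
\beta(s)=\frac{\EE^\QQ[\zeta(s)\zeta(t)]}{\EE^\QQ[\zeta(t)^2]}\in[0,1].
\]
Then $\tilde X$ is independent of $\zeta(t)$, and $\beta(t)=1$. Let $g_t$ be
the density of $\zeta(t)$, whose variance is bounded above and below for
$t\in[T/2,T]$. Let $\mathcal W(X)$ be the weight multiplying $\varphi(X(t))$
in \eqref{eq:V}. The density of $V_\omega(t)$ at $x$ is
\[
\EE^\QQ\Big[g_t\big(x-\tilde X(t)\big)\,
\mathcal W\big(\tilde X+(x-\tilde X(t))\beta\big)\Big].
\]
The second factor lies between two positive constants depending on $r$, and
each of its $x$-derivatives is bounded in terms of $r$. The density is
therefore positive, and its integral is bounded below. For all $i$ and $q$,
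its $i$th derivative is bounded by
\[
C_{r,i,q}\,(1+|x|)^{-q}\,\EE^\QQ(1+|\tilde X(t)|)^q .
\]
This gives the seminorm bounds. Assumption~\ref{Ass:1} and the
L\'evy--Khintchine formula give $\EE^\QQ e^{c_0|X^0(t)|}<\infty$, which
yields the exponential moment.

By It\^o's formula,
$\partial_t\ip{V_\omega}\varphi
=\ip{V_\omega}{L\varphi-a\varphi-\rho u_\omega\varphi'}$ in integrated form.
Together with the seminorm bounds, this is the first identity in
\eqref{eq:zakai}. The second follows directly from \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
In \eqref{eq:p}, the control does not depend on $x$, and
$\partial_xX^{t,x}(s)=e^{-\vartheta(s-t)}$. Let $r'$ be the number of counts
in $(t,T]$, and let $K=2\max(1,\|a\|_\infty)$. Each $x$-derivative of
$\log M^{t,x}$ is $O(1+r')$, so $|\partial^iM^{t,x}|\le C_iK^{r'}$. Hence
\begin{equation}\label{eq:H}
|\partial^ip_\omega(t,x)|\le C_i(1+x^2)H_\omega(t),\qquad
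H_\omega(t):=\EE^\QQ\Big[K^{r'}\Big(1+\int_t^Tu(s)^2\,\drm s\Big)\Big].
\end{equation}
Restricting to the event that there is no count in $(t_r,t]$ gives
$H_\omega(t)\le e^{nT}H_\omega(t_r)$. By admissibility and H\"older's
inequality, $H_\omega(t_r)$ is finite for almost every record. Conditioning
on the first count after $t$ also gives
$\int_t^TH_{\omega\oplus(s,k)}(s)\,\drm s\le CH_\omega(t)$.

Let $\mathcal P_{t,s}$ be the Feynman--Kac propagator with generator
$L-a-\rho u_\omega\partial$. The same conditioning yields
\[
p_\omega(t)=\mathcal P_{t,T}\Phi+\int_t^T\mathcal P_{t,s}
\Big[k_2u_\omega(s)^2+\sum_k\lambda_kp_{\omega\oplus(s,k)}(s)\Big]\drm s .
\]
The backward equation for $\mathcal P_{t,s}$ and Fubini's theorem, justified
by \eqref{eq:H}, give the stated integral equation.

Now let $v$ be bounded and predictable. The control $u+\epsilon v$ produces
the state $X+\epsilon X^l$, where
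$X^l(s)=-\rho\int_0^se^{-\vartheta(s-t)}v(t)\,\drm t$. The derivative of its
likelihood ratio at $\epsilon=0$ is $M(T)\int_0^TX^l\,\drm S$, where
\[
\drm S(s)=\sum_k\ell_k'(X(s-))\big[\drm Y_k(s)-\lambda_k(X(s))\,\drm s\big].
\]
The process $S$ is a $\PP$-martingale with moments of all orders. For
$|\epsilon|\le1$, the likelihood ratio and its $\epsilon$-derivative are
bounded by $C^{1+|Y(T)|}$. We may thus differentiate under $\EE^\QQ$, and
Fubini's theorem gives
\[
\frac{\drm}{\drm\epsilon}J(u+\epsilon v)\Big|_{\epsilon=0}
=\EE^\PP\int_0^Tv(t)\big[2k_2u(t)-\rho\,\Xi(t)\big]\drm t,
\]
where
\[
\Xi(t)=e^{-\vartheta(T-t)}\Phi'(X(T))
+\Big(\Phi(X(T))+k_2\int_0^Tu^2\,\drm s\Big)
\int_t^Te^{-\vartheta(s-t)}\drm S(s).
\]
Condition on the full history $\cF_t$ of the state and the observations. The
part $\int_0^tu^2\,\drm s$ drops out by the martingale property. Comparing
what remains with the $x$-derivative of \eqref{eq:p}, we obtain
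$\EE^\PP[\Xi(t)\mid\cF_t]=\partial p_\omega(t,X(t))$, where $\omega$ is the
record up to $t$. Conditioning further on $\cF_t^Y$ shows that the derivative
vanishes for all $v$ if and only if \eqref{eq:stat} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Each estimate below involves finitely many words, and $\eps$ is taken small
enough for all of them. Then $u$ and $h$ are bounded on the records under
consideration. By Lemma~\ref{lem:V}, so are the Schwartz seminorms of
$V_\omega(t)$ and the values $R(\Pi_\omega(t))$ for each $R\in\cR$.

For a $\cD$-valued remainder $e$, we write $e=O_*(\eps^j)$ if, for each word
and each $i$, the estimate holds for $\sup_x(1+|x|)^{-q}|\partial^ie|$ with
some $q$. For an $\cS$-valued remainder, we require it for each Schwartz
seminorm. These estimates are preserved by the operators in our equations
and by bounded scalar factors. If $e=O_*(\eps^j)$, its integral over a
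subinterval of $[t_r,T]$ is $O_*(\eps^{j+1})$. If $e$ is also continuous in
$t$, then
\begin{equation}\label{eq:gain}
\int_t^Te_{\omega\oplus(s,k)}(s)\,\drm s=O_*(\eps^{j+1}),
\end{equation}
by the definition of $O_*$ for the word $wk$.

\emph{Step 1: $p=O_*(1)$.}
By \eqref{eq:H}, it suffices to estimate $H_\omega(t_r)$. The contribution of
$r'\le4r$ is bounded, because $u$ is terminally bounded. Let $\Omega_\eps$ be
the event that more than $4r$ counts occur in $(T-\eps,T]$. The contribution
of $r'>4r$, integrated over $t_1,\dots,t_r$, is at most
\[
e^{nT}\,\EE^\QQ\Big[K^{|Y(T)|}\Big(1+\int_0^Tu^2\,\drm s\Big)
\mathbf 1_{\Omega_\eps}\Big]\le C\,\QQ(\Omega_\eps)^{1/4}=O(\eps^r).
\]
Here we used H\"older's inequality with exponents $4,2,4$.

\emph{Step 2: expansion in terms of the actual filter.}
Put
\[
p^{[j]}_\omega(t)=\sum_{i<j}\tau^i\hat p_i(\cdot,\Pi_\omega(t)),\qquad
u^{[j]}_\omega(t)=\sum_{i<j}\tau^i\hat u_i(\Pi_\omega(t)).
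\]
We show by induction that
\begin{equation}\label{eq:ind}
p-p^{[j]}=O_*(\eps^j),\qquad u-u^{[j]}=O_*(\eps^j).
\end{equation}
By \eqref{eq:stat}, the second estimate follows from the first. Step~1 gives
the case $j=0$. Assume \eqref{eq:ind} for some $j$. Differentiate $p^{[j+1]}$
using \eqref{eq:chain}, and replace $u$ by $u^{[j]}$ in the result. Equation
\eqref{eq:formal} modulo $\tau^j$ gives
\[
-\partial_tp^{[j+1]}=\cB(p^{[j]},u^{[j]})+O_*(\eps^j),\qquad
p^{[j+1]}(T)=\Phi .
\]
By Lemma~\ref{lem:p},
\[
p_\omega(t)-p_\omega^{[j+1]}(t)
=\int_t^T\big[\cB(p,u)-\cB(p^{[j]},u^{[j]})\big]_\omega(s)\,\drm s
+O_*(\eps^{j+1}).
\]
In the integrand, write
\[
u\,\partial p-u^{[j]}\partial p^{[j]}
=u\,\partial(p-p^{[j]})+(u-u^{[j]})\partial p^{[j]},
\]
and factor $u^2-(u^{[j]})^2$. Each term is now linear in one of the
remainders in \eqref{eq:ind}, with bounded coefficients. The integration
rules above, including \eqref{eq:gain}, give \eqref{eq:ind} for $j+1$.

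\emph{Step 3: expansion in the observation times.}
We prove by induction on $j$ that
$V_\omega(t)-[\sV_w(\tau)]_j=O_*(\eps^j)$, together with the two assertions
of the lemma. For $j=0$, all three follow from boundedness.

For $j\ge1$, the estimate for $V$ implies the other two. Indeed, the
denominators of a fixed $R\in\cR$ are bounded below at $V_\omega(t)$, and
also at $[\sV_w(\tau)]_j$ for small $\eps$. Hence
$R(V_\omega(t))-R([\sV_w(\tau)]_j)=O_*(\eps^j)$. By Taylor's formula,
$R([\sV_w(\tau)]_j)-[R(\sV_w(\tau))]_j=O(\eps^j)$. Applying this to
$\hat u_0,\dots,\hat u_{j-1}$ and using \eqref{eq:ind} gives the estimate
for $u$.

Suppose that all three estimates hold at order $j$. Subtract
\eqref{eq:formalV}, truncated below degree $j+1$, from the integrated form of
\eqref{eq:zakai}. The integrands differ by $O_*(\eps^j)$, so the integrals
differ by $O_*(\eps^{j+1})$. For the empty word, the boundary terms both
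equal $V_0$. For the word $wk$, they differ by $\lambda_k$ times the
remainder of order $j+1$ for $w$, evaluated at $t_{r+1}$. Induction on the
length of the word gives the estimate for $V$ at order $j+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Suppose that the determinant is nonzero, and let $K$ be the degree of its
lowest homogeneous part. Choose a closed ball $B\subset\Sigma_1$ on which
this part has no zero. Fix $j\ge K+2$ with $j\gamma>K+N$, and define the
polynomial map
\[
\Psi:\RR^N\to\RR^N,\qquad\Psi(\xi)=\big([\mathsf F]_j(\xi),\xi'\big).
\]
Up to sign, its Jacobian determinant agrees with that of $\mathsf F$ in all
degrees up to $K$. It is therefore at least $c\eps^K$ in absolute value on
$\eps B$, for small $\eps$.

By Markov's inequality, there is a compact set $E_\eps\subset\eps B$ of
volume at least $c\eps^N$ on which $F(\xi)\in\Gamma(\xi')$ and
$|F-[\mathsf F]_j|\le C\eps^j$. Each section of $\Psi(E_\eps)$ at fixed
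$\xi'$ lies within distance $C\eps^j$ of $\Gamma(\xi')$. By Fubini's theorem,
$\Psi(E_\eps)$ has volume $O(\eps^{j\gamma})$.

By B\'ezout's theorem, a point has at most $j^{d+1}$ preimages under $\Psi$
at which the Jacobian is nonsingular. The area formula now gives
\[
c\,\eps^{K+N}\le\int_{E_\eps}|\det\nabla\Psi|\,\drm\xi
\le j^{d+1}\operatorname{vol}\Psi(E_\eps)=O(\eps^{j\gamma}).
\]
Since $j\gamma>K+N$, this is impossible as $\eps\downarrow0$.
\end{proof}

\end{document}
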